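# A TWO-THIRDS LAW FOR GREEDY UNMIXING FROM NONLINEAR GAUSSIAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unmixing Matching Pursuit (UnmixMP) separates two sparse signals from nonlinear measurements of their sum. We determine how many iterations it needs when the sensing matrix is Gaussian and the slope of the nonlinearity ranges over $[1,\kappa]$. Let $r$ be the total sparsity and $N$ the dimension. For incoherent dictionaries and at least $r\cdot\mathrm{poly}(\kappa,\log N)$ measurements, $O(r\kappa^{2/3})$ iterations suffice with high probability, uniformly over all signals and all such nonlinearities. Analyses based on the restricted condition number give at best linear dependence on $\kappa$. We also prove a matching lower bound. For a linear function plus a sine, and sufficiently large mutually orthogonal dictionaries, some noiseless signals, chosen after the matrix, force $\Omega(r\kappa^{2/3})$ iterations. This holds with high probability for any number of measurements above $Cr\kappa\log N$.

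*Index Terms*— Unmixing, greedy pursuit, nonlinear measurements, iteration complexity, lower bounds

## 1. INTRODUCTION

Two signals can be separated from their sum when each is sparse in its own dictionary and the dictionaries are incoherent. Soltani and Hegde [2] studied this task for observations of the form

$$y=h\big(A(u^*+v^*)\big)+e. \tag{1}$$

Here $u^*$ is $k$-sparse in a dictionary $\Phi$, $v^*$ is $s$-sparse in a dictionary $\Psi$, and the known increasing link $h$ acts entrywise. Throughout, $A\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1)$ entries, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $A$.

Tran, Rangamani, Chin and Tran [1] introduced the greedy algorithm UnmixMP for this model. Their convergence statement requires the restricted condition number of the loss to be below $(1+\sqrt5)/2$. That number can be as large as the ratio $\kappa$ between the extreme slopes of $h$, however many measurements are taken. We ask what a general slope ratio costs the algorithm.

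**Our contributions:** With $r=k+s$ and enough measurements, the worst-case cost is $\Theta(r\kappa^{2/3})$ iterations.

- Theorem 1 gives the upper bound for every $\kappa$, with stability to noise. It assumes incoherent dictionaries and $m\ge r\cdot\mathrm{poly}(\kappa,\log N)$.
- Theorem 2 gives the lower bound for one explicit analytic link, large enough mutually orthogonal dictionaries, and every $m\ge Cr\kappa\log N$. The hard signals depend on $A$.

The lower bound comes from the interaction of the two components inside the link. The amplitude of a single atom of $u^*$ can set the slope at which each sensor sees $v^*$. We give slope $\kappa$ to the rows lying in a slab of width $\delta$, and slope 1 to the others. The loss then has curvature about $\kappa\delta$ along the slab and $1+\kappa\delta^3$ across it. The ratio peaks at order $\kappa^{2/3}$. The upper bound shows that no link does worse, even though the slopes change as the iterates move.

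**Related Work:** UnmixMP is a two-dictionary form of fully corrective greedy selection, or orthogonal matching pursuit (OMP) [3]. The closest upper bound is Zhang's [4], which gives $O(r\kappa\log\kappa)$ iterations for a convex loss with restricted condition number $\kappa$. Somani et al. [5] proved lower bounds that match this up to logarithms. Axiotis and Sviridenko [6] reached support size $O(r\kappa)$ with another algorithm. They note, following [7], that linear dependence is necessary for OMP and related methods on general instances. The corresponding barrier for all efficient algorithms is studied in [8]. For the link of Theorem 2 the restricted condition number is at least $\kappa$ (Section 4), so Theorem 1 goes below this linear dependence. The lower bounds just mentioned use designed matrices, whereas ours uses an unaltered Gaussian matrix.

Kelner et al. [9] showed that adding adversarial rows to a Gaussian matrix can defeat OMP. Our adversary chooses only the signal. Recent work on nonlinear sparse recovery treats nonconvex regularization [10] and hard thresholding for particular links [11]. We borrow the comparison-run argument of Tropp and Gilbert [12]. Our division of the run into phases is in the spirit of [4], and our dyadic decomposition is the classical Rademacher–Menshov device.

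**Notation:** We assume $N\ge3$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. The rows of $A$ are $a_i^T$, and $\hat{\mathbb E}\,\varphi(a)=\frac1m\sum_i\varphi(a_i)$. Atoms are the columns $\phi_j$ of $\Phi$ and $\psi_j$ of $\Psi$. A *$q$-subspace* is the span of at most $q$ atoms. In proofs, "w.h.p." means with probability at least $1-N^{-20}$.

## 2. THE UNMIXMP ALGORITHM

Each of $\Phi$ and $\Psi$ is assumed to have orthonormal columns.

**Definition 1.** The dictionaries are *$q$-incoherent* if $|\langle\Phi\alpha,\Psi\beta\rangle|\le\frac12\|\alpha\|\|\beta\|$ whenever $\|\alpha\|_0+\|\beta\|_0\le q$.

For example, the identity and Hadamard bases are $q$-incoherent for $q\le\sqrt N$. For such $\alpha,\beta$, incoherence gives

$$\|\Phi\alpha+\Psi\beta\|^2\ge\tfrac12\big(\|\alpha\|^2+\|\beta\|^2\big). \tag{2}$$

**Definition 2.** A function $h:\mathbb R\to\mathbb R$ is a *$\kappa$-link* if all its difference quotients lie in $[1,\kappa]$.

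Any other positive lower bound on the slope reduces to this case by scaling. Let $\Gamma$ be a primitive of $h$. The loss used in [1, 2] and its gradient are

$$f(x)=\frac1m\sum_i\big[\Gamma(a_i^Tx)-y_i\,a_i^Tx\big],\qquad \nabla f(x)=\frac1mA^T\big(h(Ax)-y\big).$$

> **Algorithm 1** (UnmixMP [1]). Start with $V_0=\{0\}$ and $x^0=0$. For $t=0,1,\dots$:
> 1. Compute $g^t=\nabla f(x^t)$.
> 2. From each dictionary, select an atom with the largest absolute inner product with $g^t$.
> 3. Let $V_{t+1}$ be the span of all atoms selected so far.
> 4. Let $x^{t+1}=u^{t+1}+v^{t+1}$ minimize $f$ over $V_{t+1}$, where $u^{t+1}$ and $v^{t+1}$ use the selected atoms of $\Phi$ and $\Psi$, respectively.

*Remark.* The pseudocode of [1] prints "argmin" in the selection step. We follow its text, which selects the most correlated atoms. Step 4 ensures $g^t\perp V_t$.

## 3. THEORETICAL ANALYSIS OF UNMIXMP

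**Theorem 1** (Upper bound). *There are absolute constants $C_1,C_2,C_3$ with the following property. Let $\kappa\ge1$, $r=k+s$, $T=\lceil C_1r\kappa^{2/3}\rceil$ and $q=2T+r$. Suppose that the dictionaries are $q$-incoherent and $m\ge r(2\kappa\log N)^{C_2}$. With probability at least $1-N^{-10}$, simultaneously for all $\kappa$-links, all $k$-sparse $u^*$ and all $s$-sparse $v^*$,*

$$\|u^T-u^*\|+\|v^T-v^*\|\le C_3\,\sigma\sqrt{\frac{q\log N}{m}}.$$

In particular, noiseless recovery is exact after $T$ iterations. To show that the order of $T$ is optimal, we use the $\kappa$-link

$$h_\kappa(\tau)=\frac{\kappa+1}{2}\,\tau+\frac{\kappa-1}{2}\,\sin\tau .$$

**Theorem 2** (Lower bound). *There are absolute constants $c_1,C_4,\kappa_0>0$ with the following property. Let $\kappa\ge1$ and $s\ge1$. Suppose that $\Phi^T\Psi=0$, that $\Phi$ is nonempty, that $\Psi$ has at least $3s\kappa^{2/3}$ atoms, and that $m\ge C_4s\kappa\log N$. Take $h=h_\kappa$ and $e=0$. With probability at least $1-N^{-10}$, there are a $1$-sparse $u^*$ and a nonzero $s$-sparse $v^*$ such that*

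$$\|v^t-v^*\|\ge\|v^*\|/\sqrt2\qquad\text{for all }t\le c_1s\kappa^{2/3}.$$

*If $\kappa\ge\kappa_0$, no atom of $v^*$ is selected in these iterations.*

The algorithm is symmetric in the two dictionaries. So for $k,s\ge1$, mutually orthogonal dictionaries with at least $3r\kappa^{2/3}$ atoms each, and $m$ as in both theorems, the worst-case number of iterations for exact recovery is $\Theta(r\kappa^{2/3})$.

We use Bernstein's inequality and three other standard facts. See [13] for (F1) and (F2), and [14] for (F3).

**(F1)** Fix at most $(2N+1)^q$ subspaces of dimension at most $q$. If $m\ge Cq\log N$, then w.h.p. $\frac12\|x\|^2\le\frac1m\|Ax\|^2\le2\|x\|^2$ on all of them.

**(F2)** Under the same conditions, w.h.p. $\frac1m|e^TAx|\le\zeta\|x\|$ on all of them, where $\zeta=C\sigma\sqrt{q\log N/m}$.

**(F3)** (Kronecker) If the coordinates of $\xi\in\mathbb R^m$ are linearly independent over $\mathbb Q$, then $\{R\xi:R\ge R_0\}$ is dense modulo $2\pi$ for every $R_0$.

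### 3.1. Proof of Theorem 2

Take $\kappa_0=336^3$ and $c_1=1/(2\cdot336^2)$. If $\kappa<\kappa_0$, then $t\le s/2$, and any $v^*$ with $s$ equal coefficients has the stated error. So assume $\kappa\ge\kappa_0$ and put

$$\delta=\kappa^{-1/3},\qquad \alpha=42\delta\le\tfrac18,\qquad n=\Big\lfloor\frac{s}{16\alpha^2}\Big\rfloor,\qquad T=\lfloor n/2\rfloor\ge c_1s\kappa^{2/3}.$$

Fix disjoint sets $U_1,U_2,E$ of atoms of $\Psi$, of sizes $s,s,n$. The atoms of $E$ serve as decoys. Steps 1–3 are carried out for each $U\in\{U_1,U_2\}$.

*Step 1: a weighted linear problem.* Define

$$\bar v=\frac1{\sqrt s}\sum_{\psi\in U}\psi,\qquad \bar w=\frac1{\sqrt n}\sum_{\psi\in E}\psi,\qquad p=\bar v+\alpha\bar w,\qquad J=\{i:|a_i^Tp|\le\delta\}.$$

Let $W$ be diagonal, with $W_i=\kappa$ for $i\in J$ and $W_i=1$ otherwise. Write $Q(x,x')=\frac1mx^TA^TWAx'$ and $Q(x)=Q(x,x)$. Let $\xi=A\phi_1$.

We define a *comparison run* that may not select atoms of $U$. It first selects $\phi_1$ and the atom $\psi\notin U$ of $\Psi$ that maximizes $|\xi^TA\psi|$. For $1\le t<T$, let $V_t$ be its current span, and let $d^t$ minimize $Q$ over $V_t-\bar v$. The run then selects, from each dictionary, the atom outside $U$ that maximizes $|Q(d^t,\cdot)|$. Both $W$ and this run are determined by $A\bar v$ and the images under $A$ of the atoms outside $U$.

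Almost surely no ties occur. This is clear for the first selection. For later ones, fix a value of $J$ and a set of at most $2T$ selected atoms. The resulting $WAd$ is almost surely nonzero, and it is independent of the images of the unselected atoms outside $U$. Their scores are therefore almost surely nonzero and distinct, and there are only finitely many such choices. If $\Phi$ is exhausted, its selections have no effect.

*Step 2: some decoy has a large score.* Each row belongs to $J$ with probability between $0.7\delta$ and $0.8\delta$. Thus w.h.p. $\delta m/2\le|J|\le\delta m$ and $\|Ap\|^2\le2m$, which gives

$$Q(p)\le2+\kappa\delta^3=3.$$

Given $Ap$, the projections of the rows onto $p^\perp$ are independent standard Gaussian vectors. Apply (F1) with $q=2T+s\le2s\kappa^{2/3}$ twice: to $A$ on the $q$-subspaces, and to the rows in $J$ on the projections of those subspaces onto $p^\perp$. The second application is valid because $|J|\ge\frac12C_4s\kappa^{2/3}\log N$.

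Fix $1\le t<T$. Write $d=d^t=\lambda p+d_\perp$ with $d_\perp\perp p$, and let $P=Q(d)$. On $U$, the coordinates of $d$ are those of $-\bar v$. On at least half of $E$ they vanish. Hence

$$\|d_\perp\|^2\ge(1+\lambda)^2+\lambda^2\alpha^2/2\ge\alpha^2/3,\qquad Q(d_\perp)\ge\frac{\kappa\delta}{4}\|d_\perp\|^2\ge\frac{42^2}{12}.$$

Also $|\lambda|\le\|d\|\le\sqrt{2P}$, so $\sqrt{Q(d_\perp)}\le\sqrt P+|\lambda|\sqrt3\le\sqrt{12P}$. It follows that $P\ge12$, and so $|Q(d,p)|\le\sqrt{3P}\le P/2$.

Optimality of $d$ gives $Q(d,\bar v)=-P$. Therefore $\alpha Q(d,\bar w)=Q(d,p)+P\ge P/2$, and

$$\max_{\psi\in E}|Q(d,\psi)|\ge\frac{P}{2\alpha\sqrt n}\ge\frac{2P}{\sqrt s}. \tag{3}$$

*Step 3: every true atom has a smaller score.* For $\psi\in U$, write $\psi=\bar v/\sqrt s+\psi'$. The vector $\psi'$ has norm at most 1 and is orthogonal to $\bar v$ and to all atoms outside $U$. Condition on the images of those vectors. Then $Q(d,\psi')$ is a centered Gaussian with variance at most $\|WAd\|^2/m^2\le\kappa P/m$. When $P\ge12$, its absolute value exceeds $P/(2\sqrt s)$ with probability at most $2e^{-m/(\kappa s)}$. A union bound over the at most $N^2$ pairs $(\psi,t)$ shows that w.h.p.

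$$\max_{\psi\in U}|Q(d,\psi)|\le\frac{3P}{2\sqrt s}. \tag{4}$$

By (3) and (4), the ban on $U$ affects no selection after the first.

*Step 4: realizing the weights.* W.h.p. $\|\xi\|^2>m/2>|\xi^TA\phi_j|$ for all $j\ne1$. The maximizer of $|\xi^TA\psi|$ over all of $\Psi$ is almost surely unique. Choose $U\in\{U_1,U_2\}$ not containing it.

Let $\vartheta_i=0$ for $i\in J$ and $\vartheta_i=\pi$ otherwise, so that $h_\kappa'(\vartheta_i)=W_i$. By (F3), almost surely there are $R_l\to\infty$ with $R_l\xi\to\vartheta$ modulo $2\pi$. Take

$$u^*=R_l\phi_1,\qquad v^*=\bar v/l,\qquad x^*=u^*+v^*.$$

We show by induction that, for all large $l$, the first $T$ iterations of UnmixMP agree with the comparison run. The first does, because $g^0/R_l\to-\frac{\kappa+1}{2m}A^T\xi$.

Suppose that the first $t$ agree, where $1\le t<T$. Since $\phi_1\in V_t$, the vector $d_l=l(x^t-x^*)$ lies in $V_t-\bar v$. We have

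$$l\,g^t=\tfrac1mA^TW^{(l)}Ad_l,$$

where $W^{(l)}$ is diagonal and $W^{(l)}_i\in[1,\kappa]$ is the mean of $h_\kappa'$ between $a_i^Tx^*$ and $a_i^Tx^t$. Because $g^t\perp V_t$, the vector $d_l$ minimizes $d^TA^TW^{(l)}Ad$ over $V_t-\bar v$. In particular $\|Ad_l\|\le\sqrt\kappa\|A\bar v\|$.

Both $a_i^Tx^*$ and $a_i^Tx^t$ therefore tend to $\vartheta_i$ modulo $2\pi$. Hence $W^{(l)}\to W$. Since $A$ is injective on $V_t$, also $d_l\to d^t$, and so $l\,g^t\to\frac1mA^TWAd^t$. The maximizers in the limit are strict, so the next selections agree for large $l$.

Thus no atom of $U$ is selected in the first $T$ iterations, and $\|v^t-v^*\|\ge\|v^*\|$ for $t\le T$. ∎

### 3.2. The update and selection steps

The usual analysis bounds the curvature at each step by $\kappa$. We instead bound the sum of the selection scores over many steps. Each new direction is orthogonal to the earlier iterates, so this sum behaves like a martingale in each row.

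Work in the setting of Theorem 1, on the event that (F1) and (F2) hold for all $q$-subspaces. For $t\le T$, put $x^*=u^*+v^*$ and

$$d^t=x^t-x^*,\qquad F_t=f(x^t)-f(x^*),\qquad P_t=\langle g^t,d^t\rangle,\qquad \varepsilon_t=\operatorname{dist}(x^*,V_t).$$

Both $F_t$ and $\varepsilon_t$ are nonincreasing. Let $\gamma_t$ be the largest absolute inner product of $g^t$ with an atom. Let $b_t$ be the $\ell_1$ norm of the true coefficients on the atoms not selected in the first $t$ iterations. Define

$$D(\eta,\eta')=\Gamma(\eta)-\Gamma(\eta')-h(\eta')(\eta-\eta').$$

This quantity lies between $\frac12(\eta-\eta')^2$ and $\frac\kappa2(\eta-\eta')^2$, and it is at least $(h(\eta)-h(\eta'))^2/(2\kappa)$.

Let $\bar F_t=\hat{\mathbb E}D(a^Tx^t,a^Tx^*)=F_t+\frac1me^TAd^t$. Then $\|d^t\|^2\le4\bar F_t$, so $\zeta\|d^t\|\le\bar F_t/2+2\zeta^2$. This gives

$$\|d^t\|^2/4\le\bar F_t\le2F_t+4\zeta^2. \tag{5}$$

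**Lemma 1** (Update step). *Suppose $F_T>\zeta^2$. For $t\le t'\le T$:*

(a) $\bar F_t\le6F_t$ *and* $\varepsilon_t^2\le\|d^t\|^2\le24F_t\le72\kappa\varepsilon_t^2$;

(b) $F_t\le P_t\le\gamma_tb_t$;

(c) $\hat{\mathbb E}D(a^Tx^t,a^Tx^{t'})=F_t-F_{t'}$;

(d) $\hat{\mathbb E}\big[|a^Td^t|\,|h(a^Tx^{t'})-h(a^Tx^*)|\big]\le12F_t+P_{t'}$.

*Proof.* Comparing $x^t$ with the projection of $x^*$ onto $V_t$ gives $F_t\le\kappa\varepsilon_t^2+\zeta\varepsilon_t\le\kappa\varepsilon_t^2+(F_t+\varepsilon_t^2)/2$. Together with (5), this proves (a). Part (b) follows from convexity and $g^t\perp V_t$, as in [3]. Part (c) follows from $g^{t'}\perp x^t-x^{t'}$.

For (d), let $\eta,\eta',\eta^*$ denote $a^Tx^t,a^Tx^{t'},a^Tx^*$. Then

$$(h(\eta')-h(\eta^*))(\eta-\eta^*)=D(\eta,\eta^*)-D(\eta,\eta')+D(\eta^*,\eta').$$

The first two divergences have averages at most $6F_t$ and $F_t$. The third is at most $(h(\eta')-h(\eta^*))(\eta'-\eta^*)$, whose average is at most $P_{t'}+\zeta\|d^{t'}\|\le P_{t'}+5F_t$. ∎

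We next introduce a functional that does not depend on the link. Let $n$ be a power of two. For $1\le j<2n$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared, so $j^-=j-1$ for odd $j$. Given real numbers $p_0,\dots,p_{2n-1}$, $z_1,z_3,\dots,z_{2n-1}$ and $w$, put

$$\chi_j(\tau)=\mathbf 1\{p_j>\tau\}-\mathbf 1\{p_{j^-}>\tau\}.$$

We say that $j$ *crosses* $\tau$ if $\chi_j(\tau)\ne0$. Define

$$M(\tau)=\frac1{\sqrt n}\sum_{j\text{ odd}}\chi_jz_j,\qquad K(\tau)=\sum_{j\text{ odd}}|\chi_j|,\qquad B(\tau)=\sum_{j=1}^{2n-1}|\chi_j|\,|\tau-p_{j^-}|,$$

$$\mathcal R_n=\int_{\mathbb R}\Big(M-B-\frac{|w|K}{n}\Big)_+d\tau .$$

For two real numbers $z,w$, also define $\mathcal R_*=\frac12(|z|-|w|)_+^2$.

A tuple of *vectors* $(\mathbf p_j,\mathbf z_j,\mathbf w)$ is *$\beta$-admissible* if:

- each $\mathbf z_j$ is a unit vector orthogonal to $\mathbf p_0,\dots,\mathbf p_j$ and to the earlier $\mathbf z$'s;
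- $\mathbf w$ is at distance at least $\beta$ from the span of all the other vectors.

We write $\mathcal R_n(a)$ for $\mathcal R_n$ evaluated at the inner products of $a$ with these vectors. The same conventions apply to $\mathcal R_*$ and a pair $(\mathbf z,\mathbf w)$.

**Lemma 2** (Level crossings). *For a fixed $\beta$-admissible tuple and $a\sim\mathcal N(0,I)$,*

$$\mathbb E\,\mathcal R_n(a)\le\frac{Cn^{-1/5}}{1+\beta},\qquad \mathbb E\,\mathcal R_*(a)\le\frac{C}{1+\beta}. \tag{6}$$

*Proof.* Given all the $p$'s and $z$'s, the variable $w$ has density at most $1/\beta$ when $\beta>0$. The conditional mean of $\mathcal R_*$ is thus at most $\min(z^2,|z|^3/\beta)$, which proves the second bound.

Put $S=|M|\sqrt{n/K}$, with $S=0$ when $K=0$. The integrand of $\mathcal R_n$ vanishes unless $B<M$. In that case its conditional mean is at most $\min\big(M,\,M^2n/(K\beta)\big)\le(S+S^2)/(1+\beta)$. It remains to prove

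$$\mathbb E\int(S+S^2)\,\mathbf 1\{B<M\}\,d\tau\le Cn^{-1/5}. \tag{7}$$

Let $\Lambda=4\sqrt{\log 2n}$. We divide the levels $\tau$ with $B<M$ into three sets.

*(i) $S\le\Lambda$ and $K\le\sqrt n$.* Here $B<\Lambda n^{-1/4}$. Follow the chains $j,j^-,\dots,0$ starting from an index of the largest $p_j$ and from an index of the smallest. Together they contain at most $2\log_2(2n)$ nonzero indices, and one of these crosses $\tau$. That index satisfies $|\tau-p_{j^-}|\le B$. So this set has measure at most $2\log_2(2n)\Lambda n^{-1/4}$.

*(ii) $S\le\Lambda$ and $K>\sqrt n$.* Here $B<\Lambda\sqrt{K/n}\le K\Lambda n^{-3/4}$. Hence at least $K/2>\sqrt n/2$ odd indices cross $\tau$ with $|\tau-p_{j^-}|\le2\Lambda n^{-3/4}$. Each of the $n$ odd indices does so on a set of measure at most $2\Lambda n^{-3/4}$. So this set has measure at most $4\Lambda n^{-1/4}$.

These two sets contribute at most $C(\log 2n)^{5/2}n^{-1/4}$ to (7).

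*(iii) $S>\Lambda$.* Let $\nu$ be the first odd index that crosses $\tau$, and write $\tau=p_{\nu-1}+x$. Then $|x|\le B<M\le S$, and $S(\tau)$ equals

$$S_{\nu,x}=\frac{\big|\sum_{j\ge\nu,\ j\text{ odd}}\chi_j(p_{\nu-1}+x)\,z_j\big|}{\big(\sum_{j\ge\nu,\ j\text{ odd}}|\chi_j(p_{\nu-1}+x)|\big)^{1/2}}\qquad(0/0=0).$$

Now fix $\nu$ and $x$. The coefficient of $z_j$ is a function of $p_0,\dots,p_j$. By admissibility, $z_j$ is a standard Gaussian independent of these and of the earlier $z$'s. Therefore $\exp\big(\lambda\sum\chi_jz_j-\frac{\lambda^2}2\sum|\chi_j|\big)$ has mean 1 for every real $\lambda$. Applying Markov's inequality for each of the at most $n$ positive values of $\sum|\chi_j|$ gives $\mathbb P(S_{\nu,x}>\varrho)\le2ne^{-\varrho^2/2}$. The contribution of this set is thus at most

$$\sum_\nu\int\mathbb E\big[(S_{\nu,x}+S_{\nu,x}^2)\mathbf 1\{S_{\nu,x}>\max(\Lambda,|x|)\}\big]dx\le Cn^2\int e^{-\max(\Lambda,|x|)^2/3}dx\le Cn^2e^{-\Lambda^2/4}.$$

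The last expression is at most $Cn^{-2}$, which proves (7). ∎

The tuples produced by the algorithm depend on $A$, so we need a uniform version. Let $H$ be the least power of two with $H\ge100\kappa^2(\log N)^{12}$. For large $C_2$, the hypothesis of Theorem 1 implies $m\ge CH^6q\log N$.

**Lemma 3** (Uniformity). *W.h.p., (6) holds with $\hat{\mathbb E}$ in place of $\mathbb E$, and a larger constant, simultaneously for all powers of two $n\le H$, all $\beta\in[0,H]$, and all $\beta$-admissible tuples that lie in a $q$-subspace and have norms at most $HN$.*

*Proof.* Since $H^{-2}\le2n^{-1/5}/(1+\beta)$, it suffices to prove $|\hat{\mathbb E}\mathcal R_n-\mathbb E\mathcal R_n|\le H^{-2}$. We prove this for all tuples in a $q$-subspace with $\|\mathbf z_j\|\le1$ and all other norms at most $HN$, admissible or not.

The integrand is at most $\sum_{j\text{ odd}}|\chi_j|\big(|z_j|/\sqrt n-|\tau-p_{j^-}|\big)_+$. Hence $0\le\mathcal R_n\le\frac1{2n}\sum z_j^2$, and $\mathcal R_n(a)$ has subexponential norm at most $C$. By Bernstein's inequality, the deviation at a fixed tuple exceeds $H^{-2}/2$ with probability at most $2e^{-cm/H^4}$.

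Next consider two real argument lists that are bounded by $Y$ and differ by at most $\Delta$ in each entry. Both integrands vanish outside $[-Y,Y]$ and are at most $\sqrt nY$. Outside a set of measure $2n\Delta$, the two lists have the same $\chi_j$, and the integrands differ by at most $3n\Delta$. So the two values of $\mathcal R_n$ differ by at most $8n^2Y\Delta$.

Let $\Pi$ be the projection onto a $q$-subspace. Then $\mathbb E\|\Pi a\|^2\le N$, and $\hat{\mathbb E}\|\Pi a\|^2\le2N$ by (F1). Moving each vector of a tuple by at most $(60H^5N^2)^{-1}$ within that subspace therefore changes $\hat{\mathbb E}\mathcal R_n-\mathbb E\mathcal R_n$ by less than $H^{-2}/2$. Nets of this precision, over all $n$ and all $q$-subspaces, contain at most $\exp(CHq\log(HN))$ tuples. A union bound finishes the proof. The same estimates apply to $\mathcal R_*$. ∎

From now on we also assume the event of Lemma 3.

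**Lemma 4** (Selection step). *Suppose $F_T>\zeta^2$. Let $L$ be a power of two and $t_0<\dots<t_{L-1}<T$. Suppose that $\varepsilon\le\varepsilon_t\le2\varepsilon$ for $t_0\le t\le t_{L-1}+1$. With $P=\max_iP_{t_i}$,*

$$\sum_{i<L}\gamma_{t_i}\le C\sqrt L\,G,\qquad\text{where }G=(\kappa P^2/\varepsilon)^{1/3}.$$

*Proof.* Write $x_i,g_i,d_i$ for $x^{t_i},g^{t_i},d^{t_i}$. Lemma 1 gives

$$\frac{\varepsilon^2}{24}\le F_{t_0}\le P,\qquad \|d_i\|^2\le\min(24P,\,288\kappa\varepsilon^2),\qquad \frac{G\varepsilon}{P}\le(24\kappa)^{1/3},\qquad \sqrt{\kappa P}\le(24\kappa)^{1/6}G. \tag{8}$$

Take a selected atom that attains $\gamma_{t_i}>0$, project it onto $V_{t_i}^\perp$, and normalize. With the appropriate sign, this gives a unit vector $\omega_i\in V_{t_i+1}\cap V_{t_i}^\perp$ with $\langle g_i,\omega_i\rangle\ge\gamma_{t_i}$. The $\omega_i$ are orthonormal, so $L\le N$. All vectors below lie in the $q$-subspace spanned by the selected atoms and the true atoms.

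*Dyadic decomposition.* For $n=1,2,4,\dots,L/2$, put $\ell=L/(2n)$ and

$$\mathbf z_j=\frac1{\sqrt\ell}\sum_{i=j\ell}^{(j+1)\ell-1}\omega_i,\qquad X_n=\frac1{\sqrt n}\sum_{j<2n,\ j\text{ odd}}\langle g_{j\ell}-g_{(j-1)\ell},\mathbf z_j\rangle .$$

Also put $\mathbf z=L^{-1/2}\sum_i\omega_i$ and $X_*=\langle g_0,\mathbf z\rangle$. Telescoping $g_i-g_0$ along the binary expansion of $i$ gives

$$\sum_i\langle g_i,\omega_i\rangle=\sqrt L\Big(X_*+\frac1{\sqrt2}\sum_nX_n\Big). \tag{9}$$

*An inequality for one row.* Let $\eta_0,\dots,\eta_{2n-1}$ be real numbers and $\theta>0$. Set $p_j=\theta(\eta_j-\eta_0)$, $\Delta_j=h(\eta_j)-h(\eta_{j^-})$ and $\rho(\tau)=h'(\eta_0+\tau/\theta)$, which exists almost everywhere. Then

$$\Delta_j=\frac1\theta\int\chi_j\rho\,d\tau,\qquad |\Delta_j|=\frac1\theta\int|\chi_j|\rho\,d\tau,\qquad D(\eta_{j^-},\eta_j)=\frac1{\theta^2}\int|\chi_j||\tau-p_{j^-}|\rho\,d\tau .$$

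Since $0\le\rho\le\kappa$, for all real $z_j$ and $w$ we obtain

$$\frac1{\sqrt n}\sum_{j\text{ odd}}\Delta_jz_j\le\theta\sum_{j=1}^{2n-1}D(\eta_{j^-},\eta_j)+\frac{|w|}{n}\sum_{j\text{ odd}}|\Delta_j|+\frac\kappa\theta\,\mathcal R_n. \tag{10}$$

We average (10) over the rows, with $\eta_j=a^Tx_{j\ell}$, $z_j=a^T\mathbf z_j$ and $w=a^T\mathbf w$. The left side becomes $X_n$. The vectors $\mathbf p_j=\theta(x_{j\ell}-x_0)$ and $\mathbf z_j$ have the required orthogonality, because $\mathbf z_j\perp V_{t_{j\ell}}$.

The intervals $(j^-,j)$ of any one length are disjoint, and there are $\log_2(2n)$ lengths. By Lemma 1(c), the sum of divergences therefore averages to at most $\log_2(2n)$ times the decrease of $f$ between the first and last grid points.

*Coarse levels, $n\le H$.* Take $\theta=n^{-1/15}G/P$ and $\mathbf w=\theta d_0$. The other vectors of the tuple, and $x_0$, lie in $V_{t_{L-1}+1}$. Hence the tuple is $\theta\varepsilon$-admissible. By (8), $\theta\varepsilon$ and all the norms are at most $H$. By Lemma 1(d), the middle term of (10) averages to at most $26\theta P$. Lemma 3 gives

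$$X_n\le\theta P\big(\log_2(2n)+26\big)+\frac{C\kappa n^{-1/5}}{\theta^2\varepsilon}\le CGn^{-1/15}\log_2(2n).$$

These bounds sum to at most $CG$ over powers of two.

*Fine levels, $n>H$.* Divide the $2n$ grid points into $n/H$ consecutive windows of $2H$ points. In each window, apply (10) with $H$ in place of $n$, with $\mathbf w=0$, and with $\theta=H^{-1/10}\sqrt{n\kappa/(HP)}$. These tuples are $0$-admissible, and by (8) their norms are at most $10\sqrt{n\kappa}\le HN$. The decreases of $f$ over the windows sum to at most $P$. Thus

$$X_n\le\sqrt{\frac Hn}\Big(\theta P\log_2(2H)+\frac nH\cdot\frac{C\kappa H^{-1/5}}{\theta}\Big)\le C\sqrt{\kappa P}\,H^{-1/12}\le\frac{CG}{\log N}.$$

There are at most $\log_2N$ such levels, so their sum is at most $CG$.

*The term $X_*$.* Take $\theta=G/P$ and $\mathbf w=\theta d_0$, so that $(\mathbf z,\mathbf w)$ is $\theta\varepsilon$-admissible. For each row, $\Delta=h(a^Tx_0)-h(a^Tx^*)$ satisfies

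$$|\Delta z|\le|\Delta w|+\frac{\theta\Delta^2}{2\kappa}+\frac\kappa\theta\mathcal R_*.$$

By (F2) and Lemmas 1 and 3, $X_*\le\zeta+19\theta P+C\kappa/(\theta^2\varepsilon)$. This is at most $CG$, since $\zeta\le\sqrt P\le2G$ by (8). Substituting the three bounds into (9) proves the lemma. ∎

### 3.3. Proof of Theorem 1

If $F_T\le\zeta^2$, then (5) gives $\|x^T-x^*\|^2\le24\zeta^2$. By (2), the two component errors sum to at most $10\zeta$, as required. So suppose $F_T>\zeta^2$.

*The length of one phase.* For $i\in\mathbb Z$, let phase $i$ be the interval of times $t\le T$ with $2^{-i}\le F_t\varepsilon_t<2^{1-i}$. Consider a nonempty phase. Let $\bar b_i$ be its first value of $b_t$, and let $\varepsilon$ be its last value of $\varepsilon_t$. Since $F_t$ and $\varepsilon_t$ are nonincreasing, $\varepsilon\le\varepsilon_t\le2\varepsilon$ throughout the phase. In particular $P_t\varepsilon\ge2^{-i-1}$.

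Remove the last time of the phase. Divide the other times into classes $j\ge0$ according to $2^{j-i-1}\le P_t\varepsilon<2^{j-i}$. From a nonempty class choose $L$ times, where $L$ is a power of two and is at least half the size of the class. Lemmas 1(b) and 4 give

$$\frac{LP}{2\bar b_i}\le C\sqrt L\Big(\frac{\kappa P^2}{\varepsilon}\Big)^{1/3},\qquad\text{so}\qquad L\le\frac{C\kappa^{2/3}\bar b_i^2}{(P\varepsilon)^{2/3}}\le C\kappa^{2/3}\bar b_i^2\,2^{2(i-j)/3}.$$

For the removed time, Lemma 1(a) and $\varepsilon_t\le b_t$ give $2^{-i}\le3\kappa\bar b_i^3$. Thus $1\le C\kappa^{2/3}\bar b_i^22^{2i/3}$. Summing over $j$, phase $i$ has length at most

$$C\kappa^{2/3}\big(2^{i/3}\bar b_i\big)^2. \tag{11}$$

*Summing the phases.* Assign each true atom to the phase containing the last time $t\le T$ at which it is still unselected. Let $n_i$ atoms be assigned to phase $i$, so that $\sum_in_i\le r$.

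These atoms are all unselected at the first time $t$ of phase $i$. By (2), their coefficients have $\ell_2$ norm at most $\sqrt2\,\varepsilon_t$. This is at most $C2^{-i/3}$, because $\varepsilon_t^3\le24F_t\varepsilon_t$. By Cauchy–Schwarz,

$$2^{i/3}\bar b_i\le C\sum_{i'\ge i}2^{-(i'-i)/3}\sqrt{n_{i'}} .$$

Young's convolution inequality now gives $\sum_i(2^{i/3}\bar b_i)^2\le Cr$, where the sum runs over nonempty phases. By (11), $T+1\le Cr\kappa^{2/3}$, with $C$ independent of $C_1$. This is a contradiction once $C_1\ge C$. ∎

## 4. SCOPE OF THE RESULTS

**Condition numbers.** For $h_\kappa$, the second derivative of $f$ along $\phi_1$ at $R\phi_1$ is $\frac1m\sum_ih_\kappa'(R\xi_i)\xi_i^2$, where $\xi=A\phi_1$. By (F3), it almost surely comes arbitrarily close to both $\|\xi\|^2/m$ and $\kappa\|\xi\|^2/m$. The restricted condition number is therefore at least $\kappa$, and Theorem 1 does not follow from bounds that are linear in that number.

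**The rate stated in [1].** Theorem 1 of [1] asserts a contraction factor that depends only on the restricted condition number. This cannot hold as stated for large sparsity, even with a linear link. If $v^*$ has $s$ equal coefficients, its relative error is at least $1/\sqrt2$ for the first $\lfloor s/2\rfloor$ iterations. We use no result of [1].

**Dynamic range.** The proof of Theorem 2 gives no bound on $\|u^*\|/\|v^*\|$. For $\kappa\ge\kappa_0$, a polynomial ratio suffices if the link may depend on $A$, as Theorem 1 permits.

In the notation of Section 3.1, put $\bar\kappa=(\kappa+1)/2$, $Z=\sqrt\kappa\|A\bar v\|$, $\xi_0=0$ and

$$R=\frac{20Z}{\min_{0\le i<j\le m}|\xi_i-\xi_j|},\qquad x^*=R\phi_1+\bar v.$$

Set $h(0)=0$, and set $h(\tau)=\bar\kappa R\xi_i+W_i(\tau-a_i^Tx^*)$ for $|\tau-a_i^Tx^*|\le Z$. Interpolate linearly in the gaps, and extend with slope 1. The slopes in the gaps lie in $[\bar\kappa-\kappa/10,\,5\bar\kappa/4]\subset[1,\kappa]$, so $h$ is a $\kappa$-link.

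Since $y=\bar\kappa R\xi$ and $\|Ad^t\|_\infty\le Z$ along the comparison run, UnmixMP follows that run exactly. With probability $1-O(1/m)$, the minimum gap is at least $m^{-3}$ and $\|A\bar v\|\le2\sqrt m$. In that case $R\le40\sqrt\kappa\,m^{7/2}$.

**Limitations.** Theorem 1 needs more measurements than the analysis of [4]. Our proof uses $m\ge Cr\kappa^{13}\log^{73}N$, and we have not optimized these exponents. Theorem 2 concerns UnmixMP with its own loss, rather than all decoders, since noiseless data could first be passed through $h^{-1}$. The sigmoid and ReLU are not $\kappa$-links, so neither theorem covers them.

## 5. CONCLUSION

With incoherent dictionaries and enough Gaussian measurements, UnmixMP recovers all sparse mixtures through all links of slope ratio $\kappa$ in $O(r\kappa^{2/3})$ iterations. A linear-plus-sine link shows that this order cannot be improved, even with orthogonal dictionaries and no noise. It remains open whether the upper bound holds with $O(r\kappa\log N)$ measurements, where our lower bound already applies.
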